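# Tight Guarantees and Faster Generic Convergence for Assortment and Procurement on Dual-Mode Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of Iyengar, Ma and Sethuraman in which a platform with an ad-supported mode and a subscription mode personalizes assortments and decides which content to buy or rent. Their algorithm has relative error at most $A/K+B/N$ for grid size $K$ and market scale $N$. We give a polynomial-time algorithm with stronger guarantees, assuming continuous ad-tolerance distributions whose values and quantiles can be evaluated.

On every instance with positive optimal profit, its error is at most $A'/K+B/(2N)$, where $A'\le A$ involves no Lipschitz constant. Its loss against any policy is also at most a grid term plus four times the geometric mean of a revenue ceiling and the cost of buying that policy's content. Unless P = NP, neither the coefficient $1/2$ in the first bound nor the exponent $1/2$ of the cost in the second can be improved.

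Generic instances converge faster. If each user type has distinct positive attractions, then for almost every common scaling of the attractions the error is $O(1/K+1/N^2)$. If the distributions are also piecewise $C^2$, the error is $O(1/K)$ beyond a finite market size. The constants in these last two bounds depend on the instance.

## 1 Introduction

A content platform can pay for a title each time it is consumed, or pay once and show it to everyone. The cheaper contract depends on what the platform displays. What it displays also determines whether users watch ads, subscribe, or leave.

Iyengar, Ma and Sethuraman (2026), henceforth IMS, model these decisions jointly and prove that the resulting problem is NP-hard. Their algorithm fixes a set of content families to buy, divides each purchase cost among user types and modes, and optimizes each type separately over a grid. Its additive loss consists of a grid error and two procurement gaps that a finer grid does not reduce. When all user masses are multiplied by $N$, the guarantee for $K+1$ grid points becomes

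$$\frac{\text{profit returned}}{\text{optimal profit}}\ \ge\ 1-\frac AK-\frac BN. \tag{1}$$

We ask how much of this loss is unavoidable. For the worst case, we determine the best coefficient of $B/N$ attainable in polynomial time. For generic instances, we show that the term $B/N$ can be replaced by $O(1/N^2)$, and under a smoothness condition it disappears for large $N$.

### 1.1 Contributions

Our algorithmic results assume continuous ad-tolerance distributions whose values and quantiles can be evaluated. Relative errors are stated for instances with positive optimal profit.

1. **A smaller finite-instance gap (Theorem 2(a)).** We remove one procurement gap of IMS, reduce the other, and eliminate the Lipschitz constants from the grid error. In (1), this halves $B$ and replaces $A$ by one of its summands. On the baseline instance of IMS, the certified grid constant falls from about $2\times10^6$ to $1.44$.

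2. **A guarantee free of the numbers of types and families (Theorem 2(b)).** Let $\bar R$ be the revenue ceiling defined in Section 3. Against any policy whose content can be bought for $b$, we lose at most $4\sqrt{\bar Rb}+4\bar R/K$.

3. **Matching hardness (Theorem 1).** Unless P = NP, the coefficient of the remaining procurement gap cannot be lowered. Nor can the exponent of $b$ be raised in a guarantee that holds against every policy.

4. **Faster generic convergence (Theorem 3).** Suppose each type has distinct positive attractions. For almost every common scaling of the attractions, the relative error is $O(1/K+1/N^2)$. For piecewise $C^2$ distributions, including uniform ones, it is $O(1/K)$ once $N\ge N_0$. The constants and $N_0$ depend on the instance. The algorithm of IMS has neither property (Section 5.2).

### 1.2 Structure of the paper

Section 2 reviews earlier work. Section 3 gives the model and the hardness theorem. Section 4 presents the algorithm and its guarantees. Section 5 compares it with IMS on two examples, and Section 6 concludes. The appendices contain the proofs.

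## 2 Related work

**Dual-mode platforms.** Amaldoss et al. (2021) and DeValve and Pekeč (2022) study content provision and price–advertising menus. The closest work is IMS, whose model we adopt. We also use three of their observations. Subscription utility can be lowered to the price, ad adoption then depends only on utility per click, and the peak flows into the families sum to at most twice the number of types. We differ by discretizing adoption probabilities and by keeping the shared purchase cost inside a linear program.

**Assortment optimization.** IMS build on the cardinality-constrained multinomial logit (MNL) algorithm of Rusmevichientong et al. (2010). We work with choice probabilities directly, following Topaloglu (2013) and Gallego et al. (2015). The cardinality-constrained description in Lemma 1 is known; see Deng et al. (2026) and El Housni and Hennebelle (2026).

**Hardness of approximation.** IMS prove hardness of exact optimization. Our reductions start from the gap theorems of Dinur et al. (2005) and Minzer and Zheng (2025). The new ingredient is a choice of ad-tolerance distribution that makes several assortments equally profitable and their mixtures less so.

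**General optimization methodology.** Our linear program convexifies a union of polytopes, as in Balas (1998). Its rounding resembles the linear grouping of Fernandez de la Vega and Lueker (1981). The asymptotic analysis uses the error bound of Hoffman (1952) and monotone comparative statics in the style of Topkis (1978). Generic quadratic growth is known in other settings (Bolte et al., 2009; Drusvyatskiy et al., 2016). We prove the version we need directly, since our distributions are only continuous and we perturb one scalar.

## 3 Model

There are $J$ user types, with masses $\lambda_j>0$ and total mass $\Lambda$, and $L$ content families. The subscription price $p\ge0$ and ad load $\sigma\ge0$ are fixed. For a nonnegative vector $f$, write $|f|$ for the sum of its entries.

**Content offerings.** Type $j$ has attraction $\alpha_{j\ell}\ge0$ and utility $u_{j\ell}\ge0$ for family $\ell$. From an assortment $\mathcal A$ of at most $\kappa$ families, it selects $\ell\in\mathcal A$ with probability $\alpha_{j\ell}/(1+\sum_{k\in\mathcal A}\alpha_{jk})$. A policy $y$ specifies a distribution over assortments for each type and mode. The resulting vectors of selection probabilities are the *flows*: $f_j$ in the ad mode and $g_j$ in the subscription mode.

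**Mode choice.** A type-$j$ user has ad tolerance $\chi_j>0$ with distribution function $F_j$. Let $\varphi_j(v)=\Pr(\sigma/\chi_j<v)$. The two modes are chosen with probabilities

$$P^a_j=\varphi_j\!\left(\frac{u_j\cdot f_j-(u_j\cdot g_j-p)_+}{|f_j|}\right),\qquad P^s_j=\mathbf 1\{u_j\cdot g_j\ge p\}\,(1-P^a_j),$$

where $P_j^a=0$ if $f_j=0$.

**Revenue.** A selection in the ad mode earns $\rho_j=r_j\sigma$, where $r_j\ge0$ is the advertising rate. Thus

$$\mathrm{Rev}(y)=\sum_j\lambda_j\big(P^a_j\rho_j|f_j|+P^s_jp\big)\ \le\ \bar R:=\sum_j\lambda_j\max\{\rho_j,p\}.$$

**Procurement and profit.** Family $\ell$ has purchase price $\eta_\ell\ge0$ and rental rate $\gamma_\ell\ge0$. Its peak flow and total usage are

$$z_\ell=\max_j\max\{f_{j\ell},g_{j\ell}\},\qquad Q_\ell=\sum_j\lambda_j(P_j^af_{j\ell}+P_j^sg_{j\ell}).$$

The profit is

$$R(y)=\mathrm{Rev}(y)-\sum_\ell\min\{\eta_\ell z_\ell,\gamma_\ell Q_\ell\},\qquad R^\star=\sup_yR(y).$$

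Let $\mathrm{Buy}(y)=\eta\cdot z$ be the cost of buying everything that $y$ uses. Let $\mathrm{TOP}_{2J}(w)$ be the sum of the $\min\{2J,L\}$ largest entries of $w$. Since $0\le z\le1$ and $|z|\le2J$,

$$w\cdot z\le\mathrm{TOP}_{2J}(w)\qquad\text{for all }w\ge0. \tag{2}$$

For $N\ge1$, let $R_N$ be the optimal profit under masses $N\lambda$. This scaling multiplies revenue by $N$ and cost by at most $N$, so $R_N\ge NR_1$. When $R_1>0$, the constant in (1) is $B=2\,\mathrm{TOP}_{2J}(\eta)/R_1$.

**Assumption 1.** Every type has a family of positive attraction, $\alpha_{j\ell}>0$ implies $u_{j\ell}>0$, and every $F_j$ is continuous.

This assumption is in force throughout. It is weaker than that of IMS, who also require Lipschitz distributions and $R^\star>0$. Our hard instances satisfy their stronger assumption.

**Theorem 1.** *Fix $\delta\in(0,1/2)$ and $C>0$. It is NP-hard to find a policy $\hat y$ with either of the following guarantees, even when $R^\star>0$ and all types share a Lipschitz distribution that depends only on $\delta$ and $C$.*

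*(a) $R(\hat y)\ge R^\star-(1-\delta)\,\mathrm{TOP}_{2J}(\eta)$. This remains hard for $\kappa=1$, unit base masses, and each fixed integer scale $N\ge N_1(\delta)$. In that setting it is also NP-hard to attain the ratio $1-(1-\delta)B/(2N)$.*

*(b) $R(\hat y)\ge R(y)-C\,\bar R^{1/2-\delta}\,\mathrm{Buy}(y)^{1/2+\delta}$ for every policy $y$.*

The proof is in Appendix A.

## 4 Our approach

We first describe the decisions for one type by linear constraints, and then couple the types through the purchase cost. We omit the index $j$ when the type is fixed.

**Lemma 1.** *The attainable flows form the polytope*

$$\mathcal P=\Big\{f\ge0:\ f_\ell\le\alpha_\ell(1-|f|)\ \ \forall\ell,\quad\sum_{\ell:\alpha_\ell>0}f_\ell/\alpha_\ell\le\kappa(1-|f|)\Big\}.$$

*An assortment distribution with a given flow $f\in\mathcal P$ can be found in polynomial time.*

**Plans.** Let $u_{\min}$ and $u_{\max}$ be the extreme utilities among families of positive attraction. For $0\le P\le\varphi(u_{\max})$, define the quantile

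$$v(P)=\min\{v\in[u_{\min},u_{\max}]:\varphi(v)\ge P\}.$$

A *plan* is a tuple $\pi=(P,\iota,f,g)$ with $P$ in this range, $\iota\in\{0,1\}$, $f,g\in\mathcal P$, and

$$u\cdot f\ge v(P)|f|,\qquad u\cdot g\ge\iota p.$$

Here $P$ is a target for ad adoption, and $\iota$ indicates whether subscriptions are sold. For $f\ne0$, the first inequality is equivalent to $P\le\varphi(u\cdot f/|f|)$. The function $v$ is nondecreasing and lower semicontinuous, so the set of plans is compact. For a price vector $c\ge0$, set

$$\mathrm{rev}(\pi)=P\rho|f|+\iota(1-P)p,\quad \mathrm{use}(\pi)=Pf+\iota(1-P)g,\quad \mathrm{val}_c=\mathrm{rev}-c\cdot\mathrm{use}.$$

The *label* of a plan is $(\iota,P)$. Plans with a given label form a polytope, on which $\mathrm{val}_c$ is affine. For an integer $K\ge1$, a *grid plan* is one with $P\in\{0,1/K,\dots,1\}$.

**Lemma 2.** *Fix a type and $c\ge0$.*

*(i) Every policy induces a plan with the same flows, revenue and usage.*

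*(ii) Every plan $\pi$ can be implemented, in polynomial time, by a policy whose flows are coordinatewise no larger and whose induced plan has $\mathrm{val}_c$ at least $\mathrm{val}_c(\pi)$.*

*(iii) For every plan $\pi$, some grid plan with the same flows has $\mathrm{val}_c$ at least $\mathrm{val}_c(\pi)-\rho/K$.*

**The coupled program.** Let $\bar\eta_\ell=\eta_\ell\mathbf 1\{\gamma_\ell>0\}$, so that every policy costs at most $\bar\eta\cdot z$. For $M\ge1$, choose a finitely supported distribution over grid plans for each type to solve

$$\mathrm{LP}(M):\qquad\max\ \sum_j\lambda_j\,\mathbb E\,\mathrm{rev}(\pi_j)-M\,\bar\eta\cdot z\quad\text{s.t.}\quad z\ge\mathbb Ef_j,\ \ z\ge\mathbb Eg_j\ \ \forall j.$$

We call the plans in the support *atoms*. Atoms with the same label can be averaged into one. Taking as variables the probability of each label and its flows multiplied by that probability gives a linear program with $O(JLK)$ variables and constraints.

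**Algorithm.** Return the most profitable of the empty policy and the following candidates. Plans are implemented by Lemma 2(ii), with $c=0$ in Steps 2 and 3.

1. Set $c_\ell=\min\{\gamma_\ell,\eta_\ell/\Lambda\}$. For each type, implement a grid plan that maximizes $\mathrm{val}_c$.

2. For each type, let $\hat\pi_j$ be a grid plan that maximizes $\mathrm{rev}$, with ties broken toward the lexicographically smallest label. Solve $\mathrm{LP}(1)$ with each type restricted to the label of $\hat\pi_j$, and implement the solution.

3. For each $M=1,\dots,K$, solve $\mathrm{LP}(M)$. For each type, sort the atoms lexicographically by label. Cut them into $M$ consecutive slices of probability $1/M$, splitting atoms if needed. Among all plans whose flows are the conditional mean flows of one slice, implement one of largest revenue.

In Step 3, the best $P$ for given flows is $0$ or $\varphi(u\cdot f/|f|)$. Given values and quantiles of the $F_j$, the algorithm therefore runs in time polynomial in $K$ and the input size. Write $\hat R$ for the profit it returns.

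**Theorem 2.** *Let $\tilde\eta_\ell=\eta_\ell\big(1-\eta_\ell/(\gamma_\ell\Lambda)\big)$ if $\gamma_\ell\Lambda>\eta_\ell$, and $\tilde\eta_\ell=0$ otherwise. For every instance and every $K\ge1$:*

*(a)* $\displaystyle R^\star-\hat R\le\mathrm{TOP}_{2J}(\tilde\eta)+\frac1K\sum_j\lambda_j\rho_j.$

*(b) For every policy $y$,* $\displaystyle\ \hat R\ge\mathrm{Rev}(y)-4\sqrt{\bar R\,\mathrm{Buy}(y)}-\frac{4\bar R}K.$

For comparison, Theorem 4.3 of IMS bounds the loss for a buy set $S$ and cost shares $\beta$ by

$$\mathrm{TOP}_{2J}(w^S)+\mathrm{TOP}_{2J}(q^{S,\beta})+\Gamma/K.$$

Here $w^S_\ell$ equals $\eta_\ell$ on $S$ and $(\gamma_\ell\Lambda-\eta_\ell)_+$ off $S$, and $q^{S,\beta}\ge0$. The constant $\Gamma$ is $\sum_j\lambda_j\rho_j$ plus nonnegative terms that include Lipschitz constants. Since $\tilde\eta\le w^S$ for every $S$, part (a) improves their bound term by term.

Part (b) applies when the numbers of types and families grow with the market, so that $\mathrm{TOP}_{2J}(\eta)$ may exceed all revenue. Our algorithm is asymptotically optimal along any sequence of instances with $K\to\infty$, $R^\star=\Omega(\bar R)$, and an optimal policy satisfying $\mathrm{Buy}(y)=o(\bar R)$.

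We now fix the base data and scale the masses. Let $\hat R_N$ be the profit returned under masses $N\lambda$.

**Theorem 3.** *(a) If $R_1>0$, then for all $N,K\ge1$,*

$$\frac{\hat R_N}{R_N}\ge1-\frac{A'}K-\frac B{2N},\qquad A'=\frac1{R_1}\sum_j\lambda_j\rho_j.$$

*Suppose next that the positive attractions of each type are pairwise distinct. For Lebesgue-almost every $\theta>0$, the instance with attractions $\theta\alpha$ has constants $C$ and $N_0$, independent of $N$ and $K$, with the following properties.*

*(b) For all $N,K\ge1$, we have $R_N-\hat R_N\le C\,(N/K+1/N)$.*

*(c) If every $F_j$ is twice continuously differentiable outside a finite set, then $R_N-\hat R_N\le CN/K$ for all $N\ge N_0$ and $K\ge1$.*

In (1), $A=\Gamma/R_1\ge A'$. When $R_1>0$, parts (b) and (c) give relative errors $O(1/K+1/N^2)$ and $O(1/K)$. Under (c), refining the grid recovers the optimal profit at every fixed scale $N\ge N_0$.

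The constants $C$ and $N_0$ are not explicit. The proof of Theorem 1(a) shows that, unless P = NP, no polynomial-time algorithm satisfies (b) or (c) on all instances with polynomially bounded constants.

**Computation.** The coupled programs of Steps 2 and 3 are more expensive than the $\widetilde O(JL^2K)$ method of IMS, although their dimensions do not depend on $N$. Theorems 2(a) and 3(a) need only Step 1, which separates across types.

After the substitution $f_\ell=\alpha_\ell s_\ell/(1+\alpha\cdot s)$, each mode in Step 1 is a linear-fractional program over $s\in[0,1]^L$ with two side constraints. Each step of a bisection on its value takes $O(L)$ operations by Zemel (1984). Hence the plans of Step 1 can be found in $O(JLK\log(1/\varepsilon))$ operations, at an extra loss of $\varepsilon\bar R$.

Theorem 2 also tolerates approximate quantiles $\hat v\le v(P)$ with $\varphi(\hat v)\ge P-\varepsilon$, which bisection provides for Lipschitz distributions. Every grid plan remains feasible, and every computed tuple becomes a plan when $P$ is lowered to $(P-\varepsilon)_+$. The extra loss is again at most $\varepsilon\bar R$.

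## 5 Numerical illustrations

Both comparisons below are direct calculations; we ran no new experiments.

### 5.1 The certificate on the baseline instance

The baseline instance of IMS has five types of unit mass, $\rho_j=4.5$, and $R_1\ge15.6687$. They certify $A\le1.9984\times10^6$ and $B\le4.6156$, which makes (1) vacuous on all the grids they test. Theorem 3(a) gives $A'\le1.44$. At $N=100$ and $K=128$, it guarantees more than $96.5\%$ of the optimal profit.

### 5.2 A persistent gap under uniform cost sharing

Take two types of unit mass and three families. Let $\kappa=1$, $r_j=0$, $p=1$, $\gamma=(1,1,1)$ and $\eta=(2,2,3)$, with uniform ad tolerance. Type $j\in\{1,2\}$ has attraction $\theta>1/3$ and utility $4$ for families $j$ and $3$, and no attraction for the other family.

Each type subscribes once it receives a flow of $1/4$. Serving both from family 3 costs $3/4$. For $N\ge3$, the IMS rule buys every family and shares costs uniformly. Its relaxation then strictly prefers family $j$ for type $j$, at a total cost of $1$.

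As the grid is refined, the IMS algorithm therefore loses at least $1/4-o(1)$ at every $N\ge3$. The calculation survives small perturbations that make the attractions distinct. So the order $1/N$ in (1) is attained by that algorithm on instances covered by Theorem 3(c).

## 6 Conclusion

Unless P = NP, the best coefficient of $B/N$ attainable in polynomial time is $1/2$. The best exponent of the purchase cost, in guarantees against every policy, is also $1/2$. For generic attractions the market-size error is $O(1/N^2)$, and for piecewise $C^2$ distributions it eventually vanishes. It would be useful to bound $N_0$ explicitly under random perturbations of the data, and to let the platform choose the price and ad load.

## Appendix A. Proof of Theorem 1

Both constructions set $\sigma=r_j=1$ and $p=2$. All utilities are below $2$, so nobody subscribes and $P^a=\varphi(u\cdot f/|f|)$ whenever $f\neq0$. Notation introduced in each subsection is local to it.

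### A.1 Proof of part (a)

Dinur et al. (2005) prove the following for every $k\ge3$ and $\varepsilon>0$. Given a $k$-uniform hypergraph with vertex weights summing to one, it is NP-hard to distinguish a minimum vertex cover of weight at most $1/(k-1)+\varepsilon$ (YES) from one of weight at least $1-\varepsilon$ (NO). Take $k>7/\delta$ and $\varepsilon=1/k$.

**Construction.** Each vertex is a family, with $\eta$ equal to its weight and $\gamma=1$. Each edge is a type of base mass one. Let $\kappa=1$ and $F(\chi)=1-\chi^{-2}$ for $\chi\ge1$, so that $\varphi(t)=t^2$ on $[0,1]$.

Put $a=(1-1/k)^2$. For a given edge, its $i$th vertex has utility $u_i=1-(i-1)/k^2$ and attraction $x_i/(1-x_i)$, where $x_i=a/u_i^2\in[a,1)$. All other attractions are zero. Let $N\ge N_1=2k^5/a^2$.

**Revenue of one type.** Suppose its $i$th vertex is displayed in the ad mode with probability $y_i$, so that $f_i=x_iy_i$. Let $s=\sum_iy_i$ and $\bar y=\max_iy_i$. If $s>0$, the revenue per user is

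$$\frac{(u\cdot f)^2}{|f|}=\sum_if_iu_i^2-\frac1{|f|}\sum_{i<i'}f_if_{i'}(u_i-u_{i'})^2\le as-\frac{a^2(s-\bar y)}{2k^4}\le a-\frac{a^2(1-\bar y)}{2k^4}. \tag{3}$$

We used $|f|\le s$ and $\sum_{i<i'}y_iy_{i'}\ge s(s-\bar y)/2$. The final bound also holds if $s=0$.

**YES case.** Show each edge one of its vertices from the cover. This gives $R_N\ge NJa-3/k$.

**NO case.** If some type has $\bar y<1-1/k$, then (3) bounds total revenue by $NJa-1$.

Otherwise, choosing a most frequently displayed vertex of each edge gives a vertex cover. Each chosen vertex has ad flow at least $(1-1/k)^3$ from a type with $P^a\ge a$. Renting it costs at least $Na^2(1-1/k)\ge1$, so buying is no more expensive. The total cost is then at least $(1-1/k)^4\ge1-4/k$. In both cases, the profit is at most $NJa-1+4/k$.

The YES and NO bounds differ by $1-7/k>1-\delta$, while $\mathrm{TOP}_{2J}(\eta)\le1$. This proves the additive claim.

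Finally, $R_N\le NJa$ and $R_1\ge Ja-1$. By repeating edges, we can ensure $R_1>0$ and $R_N/(NR_1)\le1+\delta$. The stated ratio would then give a loss of at most $(1-\delta^2)\mathrm{TOP}_{2J}(\eta)$. Running the construction with $\delta^2$ in place of $\delta$ completes the proof. ∎

### A.2 Proof of part (b)

A $q$-CSP has a constraint on each edge of a $q$-uniform hypergraph of variables. Its value is the largest fraction of constraints satisfied by one assignment. Theorem 1.4 of Minzer and Zheng (2025) implies the following for every $q\ge3$ and sufficiently large alphabet size $n$. It is NP-hard to distinguish value at least $9/10$ (YES) from value at most $n^{-(q-1)+1/q}$ (NO).

Choose $q\ge3$ with $(2-1/q)(1/2+\delta)>1+1/q$, and let $n$ be a large constant. Set

$$k=\lceil10n^{1+1/q}\rceil,\quad t=\lfloor n^{1-2/q}\rfloor,\quad\Delta=\frac1{48qk},\quad\xi=\frac\Delta{100},\quad b=\frac{40q^2\Delta}t.$$

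Suppose more than a tenth of the constraints have more than $k$ satisfying assignments. Then a random assignment beats the NO bound, and we answer YES. Otherwise, make those constraints unsatisfiable. The YES value remains at least $4/5$.

**Families and types.** Let $\nu_v$ be the degree of variable $v$ divided by the sum of all degrees. For each value $a$ and each $s\in\mathbb Z_k$, create a family $(v,a,s)$ with $\eta=b\nu_v/k$. Add $q$ free families, which form *bundle* $0$.

Create a type for each constraint, on variables $(v_1,\dots,v_q)$, and each $(s_1,\dots,s_q)\in\mathbb Z_k^q$. If the constraint's $i$th satisfying assignment is $(a_1,\dots,a_q)$, the type's bundle $i$ is

$$\{(v_m,a_m,s_m+i):m=1,\dots,q\}.$$

The bundles of a type are pairwise disjoint. Give each type mass $1/J$, and set $\kappa=q$ and $\gamma=3J\eta$. Then $\bar R=2$.

**Preferences.** For $0\le i\le k$, let

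$$\omega_i=1+i/k,\qquad x_i=\frac{\omega_i}{1+\omega_i},\qquad\varepsilon_i=\xi^{k+1-i}.$$

Each member of bundle $i$ has attraction $\omega_i/q$ and utility $2-\varepsilon_i$. All other attractions are zero.

Let $P_0=1/2-2\Delta$ and $P_i=1/(4x_i)$ for $i\ge1$. Then $1/2>P_0>\dots>P_k=3/8$. Let $F$ be the piecewise linear distribution function on $[1/2,1]$ that interpolates

$$\varphi(2-\varepsilon_i)=P_i\quad(0\le i\le k),\qquad\varphi(2-2\varepsilon_{i-1})=P_i\quad(1\le i\le k).$$

Displaying bundle $0$ earns $1/4-\Delta$ per user at no cost, so $R^\star>0$. Displaying any other bundle earns $1/4$.

**Revenue of one type.** Call a type *served* if some bundle $i\ge1$ is its ad assortment with probability at least $1/2$. We claim that its revenue per user is at most

$$\tfrac14-\Delta+\xi+\Delta\cdot\mathbf 1\{\text{served}\}. \tag{4}$$

Assume $f\ne0$, and let $\varepsilon=2-u\cdot f/|f|\in[\varepsilon_0,\varepsilon_k]$. Let $i$ be the least index with $\varepsilon\le2\varepsilon_i$. Then $3/8\le P^a\le P_i$. By Markov's inequality, the flow into bundles above $i$ is at most $2\xi$.

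Any assortment other than bundle $i$ has total attraction at most $\omega_i-1/(qk)$ within bundles $0,\dots,i$. It therefore sends them a flow of at most $x_i-1/(9qk)$. Let $y_i$ be the probability of displaying bundle $i$, with $y_i=0$ if the type has no such bundle. The revenue is at most

$$P_i\Big(x_i+2\xi-\frac{1-y_i}{9qk}\Big)\le P_ix_i+\xi-2\Delta(1-y_i).$$

Since $P_0x_0=1/4-\Delta$ and $P_ix_i=1/4$ for $i\ge1$, this proves (4).

**YES case.** Fix an assignment of value at least $4/5$. Display the corresponding bundle to each type whose constraint it satisfies, and bundle $0$ to the others. This policy $y$ uses one value per variable. Hence $\mathrm{Buy}(y)\le b$ and $R(y)\ge1/4-\Delta/5-b$.

**NO case.** Suppose some policy has profit at least $1/4-\Delta/2$. By (4), it serves at least a $0.49$ fraction of the types and costs at most $\Delta$.

Call a family *stocked* if some type sends it an ad flow of at least $1/(4q)$. Each served type has a fully stocked bundle $i\ge1$. Since $P^a\ge3/8$ and $\gamma=3J\eta$, a stocked family costs at least $\eta/(4q)$ under either contract.

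Let $\beta_{va}$ be the fraction of $s\in\mathbb Z_k$ for which $(v,a,s)$ is stocked, and let $t_v=\sum_a\beta_{va}$. The cost bound gives

$$\sum_v\nu_vt_v\le\frac{4q\Delta}b=\frac t{10q}.$$

So at most a tenth of the constraints contain a variable with $t_v>t$.

Assign the variables independently at random, so that each $v$ with $t_v\le t$ takes value $a$ with probability at least $\beta_{va}/t$. Consider a constraint whose variables all have $t_v\le t$. Its types range over all shifts, so the fraction of them that are served is at most

$$\sum_{(a_1,\dots,a_q)\text{ satisfying}}\ \prod_m\beta_{v_ma_m}\le t^q\Pr(\text{the constraint is satisfied}).$$

The overall served fraction is thus at most $1/10+n^{q-2}\,n^{-(q-1)+1/q}<0.49$, a contradiction.

**Conclusion.** We have $\Delta=\Theta(n^{-1-1/q})$ and $b=\Theta(n^{-2+1/q})$. By the choice of $q$, large $n$ gives $b+2Cb^{1/2+\delta}<\Delta/4$. A policy with guarantee (b) then earns more than $1/4-\Delta/2$ in the YES case, which no policy does in the NO case. ∎

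## Appendix B. Proofs of Lemma 1, Lemma 2 and Theorem 2

**Proof of Lemma 1.** Every assortment has its flow in $\mathcal P$, and so does every mixture. Conversely, any $f\in\mathcal P$ has $|f|<1$. Put $w=f/(1-|f|)$. The vector $(w_\ell/\alpha_\ell)_\ell$, with $0/0=0$, lies in the integral polytope $\{s\in[0,1]^L:|s|\le\kappa\}$. Decompose it in polynomial time as a convex combination $\sum_{\mathcal A}\mu_{\mathcal A}\mathbf 1_{\mathcal A}$. The weights

$$y_{\mathcal A}=\mu_{\mathcal A}\,\frac{1+\sum_{\ell\in\mathcal A}\alpha_\ell}{1+|w|}$$

sum to one and produce the flow $w/(1+|w|)=f$. ∎

**Proof of Lemma 2.** For (i), take $P=P^a$ and $\iota=\mathbf 1\{u\cdot g\ge p\}$. This is a plan because $P^a\le\varphi(u\cdot f/|f|)$ when $f\ne0$, and $P^a=0$ otherwise.

For (ii) and (iii), write

$$\mathrm{val}_c(\pi)=Pm_a+(1-P)m_s,\qquad m_a=\rho|f|-c\cdot f,\quad m_s=\iota(p-c\cdot g).$$

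For (ii), replace $g$ by $0$ if $m_s\le0$. Otherwise scale $g$ down until $u\cdot g=p$. In both cases, the subscription leaves no surplus. Each user who declines ads now yields a net amount $m'\ge\max\{m_s,0\}$.

If $m_a\le m'$, replace $f$ by $0$, which gives value $m'\ge\mathrm{val}_c(\pi)$. Otherwise $f\ne0$, and we keep it. Then $P^a=\varphi(u\cdot f/|f|)\ge P$, and the value is $m'+P^a(m_a-m')\ge\mathrm{val}_c(\pi)$. Lemma 1 converts the flows into a policy.

For (iii), first set $\iota=0$ if $m_s<0$. Now $m_a-m_s\le\rho$, so rounding $P$ down to the grid loses at most $\rho/K$. ∎

**Proof of Theorem 2(a).** For the prices of Step 1, every policy satisfies

$$c_\ell Q_\ell\le\min\{\eta_\ell z_\ell,\gamma_\ell Q_\ell\}\le c_\ell Q_\ell+\tilde\eta_\ell z_\ell. \tag{5}$$

The left inequality follows from $Q_\ell\le\Lambda z_\ell$. The right one is immediate if $\gamma_\ell\Lambda\le\eta_\ell$. Otherwise, bound the minimum by the convex combination that puts weight $\eta_\ell/(\gamma_\ell\Lambda)$ on $\gamma_\ell Q_\ell$.

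By Lemma 2, Step 1 maximizes $\mathrm{Rev}-c\cdot Q$ over all policies to within $\sum_j\lambda_j\rho_j/K$. By the left side of (5), the supremum of this objective is at least $R^\star$. By the right side and (2), the candidate's profit falls short of its objective by at most $\mathrm{TOP}_{2J}(\tilde\eta)$. ∎

**Proof of Theorem 2(b).** Let $b=\mathrm{Buy}(y)$. By Lemma 2, $\mathrm{LP}(M)$ has value at least $\mathrm{Rev}(y)-\bar R/K-Mb$. The mean flows of any slice are at most $Mz$. So the candidate for $M$ costs at most $M\bar\eta\cdot z$, the amount charged in the program.

Fix a type. Consider a slice on which $\iota$ is constant, and let $P^-$ and $P^+$ be its smallest and largest values of $P$. Since $v$ is nondecreasing, the mean flows form a plan with label $(\iota,P^-)$. Its revenue is at least the slice's mean revenue minus $\rho(P^+-P^-)$.

The differences $P^+-P^-$ sum to at most $2$ over such slices. At most one slice contains both values of $\iota$, and there the label $(0,0)$ loses at most $\max\{\rho,p\}$. Averaging over slices, the selected plan has revenue at least $\mathbb E\,\mathrm{rev}-3\max\{\rho,p\}/M$. Hence

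$$\hat R\ge\mathrm{Rev}(y)-Mb-\frac{3\bar R}M-\frac{\bar R}K\qquad(1\le M\le K).$$

If $b\ge\bar R/16$, the theorem follows from $\hat R\ge0$. Otherwise $b\le\sqrt{\bar Rb}/4$. Take $M=\min\{K,\lceil\sqrt{3\bar R/b}\,\rceil\}$, with $M=K$ if $b=0$. The loss is at most

$$2\sqrt{3\bar Rb}+b+\frac{4\bar R}K\le4\sqrt{\bar Rb}+\frac{4\bar R}K.\qquad∎$$

## Appendix C. Proof of Theorem 3

Part (a) follows from Theorem 2(a), $\tilde\eta\le\eta$ and $R_N\ge NR_1$. For the other parts, Section C.1 shows that a generic type loses revenue at least quadratically away from its best click rate. Section C.2 derives the consequences for nearly optimal plans. Sections C.3 and C.4 analyze Steps 2 and 3.

### C.1 Generic growth of revenue

Fix a type and let $\bar x=\max_{f\in\mathcal P}|f|$. For $x\in[0,\bar x]$, define

$$U(x)=\max\{u\cdot f:f\in\mathcal P,\ |f|=x\},\qquad\psi(x)=\varphi(U(x)/x),$$

with $\psi(0)=\varphi(u_{\max})$. The function $U$ is concave and piecewise linear, and equals $u_{\max}x$ near zero. So $\psi$ is continuous and nonincreasing.

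Let $\bar p=p$ if $\max U\ge p$, and $\bar p=0$ otherwise. Put

$$h(x)=\bar p+\psi(x)(\rho x-\bar p),\qquad h^\star=\max\{\bar p,\max_x h(x)\}.$$

Every plan satisfies

$$P\le\psi(|f|),\qquad\mathrm{rev}(\pi)\le\bar p+P(\rho|f|-\bar p). \tag{6}$$

It follows that $h^\star$ is the largest revenue of a plan. Set $\iota^\star=1$ if $\max_x\psi(x)\rho x<h^\star$, and $\iota^\star=0$ otherwise. Thus $\iota^\star=1$ means that subscriptions are needed to earn $h^\star$.

Call the type *passive* if $h^\star=\bar p=\iota^\star p$. Call it *active* if $h^\star>\bar p$, the function $|f|$ has a unique maximizer on $\mathcal P$, and $h$ has a unique maximizer $x^\star$. An active type is:

- *sharp* if $h^\star-h(x)\ge\mu|x-x^\star|$ for some $\mu>0$ and all $x$;
- *quadratic* if $\psi(x^\star)<1$ and $h^\star-h(x)\ge\mu(x-x^\star)^2$ for some $\mu>0$ and all $x$;
- *concave* if it is quadratic and, near $x^\star$, $U$ is affine and $h$ is concave.

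**Lemma 3.** *Suppose the type's positive attractions are distinct. For almost every $\theta>0$, under attractions $\theta\alpha$ it is passive, sharp or quadratic. If $F$ is $C^2$ outside a finite set, "quadratic" can be replaced by "concave".*

*Proof.* Distinct attractions make the maximizer of $|f|$ unique for every $\theta$.

*Step 1: change of variables.* Write $\theta=e^s$ and $\varsigma(t)=e^t/(1+e^t)$. Let

$$W=\Big\{w:0\le w\le\alpha,\ \sum_{\ell:\alpha_\ell>0}w_\ell/\alpha_\ell\le\kappa\Big\},\qquad\tilde U(\omega)=\max\{u\cdot w:w\in W,\ |w|=\omega\}.$$

The flows under $\theta\alpha$ are the vectors $\theta w/(1+\theta|w|)$ with $w\in W$. With $\tau=\log|w|$, the click rate is $x=\varsigma(s+\tau)$, and

$$\psi(x)=\Psi(\tau):=\varphi\big(\tilde U(e^\tau)/e^\tau\big).$$

The function $\Psi$ does not depend on $s$.

The quantity $\bar p$ is monotone in $s$ and takes at most two values, so we may work on an open interval where it is constant. There, the values of $s$ with $h^\star>\bar p$ form an open upper subinterval $I$.

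Outside $I$ the type is passive unless $h^\star=\bar p>0$ and $\iota^\star=0$. In that case some $\tau$ has $\Psi(\tau)=1$ and $\rho\varsigma(s+\tau)=\bar p$. Then $s$ is the lower endpoint of $I$, which we discard.

*Step 2: monotonicity.* For $s\in I$, maximizing $h$ amounts to maximizing

$$E(\tau,s)=\log\Psi(\tau)+\Phi(s+\tau),\qquad\Phi(t)=\log(\rho\varsigma(t)-\bar p),$$

where the logarithm of a nonpositive number is $-\infty$. With $x=\varsigma(t)$, we have $\Phi'(t)=x(1-x)/(x-\bar p/\rho)>0$ on the domain of $\Phi$. This expression has negative derivative in $x$, so $\Phi''<0$.

Let $\tau'$ maximize $E(\cdot,s')$. Suppose $E(\tau,s)$ is finite and $(s-s')(\tau-\tau')\ge0$. The inequality $E(\tau',s')\ge E(\tau,s')$ gives

$$E(\tau',s)-E(\tau,s)\ \ge\ \int_{s'}^{s}\!\int_{\tau'}^{\tau}-\Phi''(a+b)\,db\,da. \tag{7}$$

All arguments lie in the domain of $\Phi$, since the smallest is $s+\tau$ or $s'+\tau'$.

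If $\tau$ maximizes $E(\cdot,s)$, then (7) rules out $(s-s')(\tau-\tau')>0$. So any selection $\tau^\star(s)$ of maximizers is nonincreasing, and the maximizer is unique wherever the selection is continuous. A monotone function has a finite derivative almost everywhere. Discard the points where $\tau^\star$ does not.

*Step 3: growth.* At each remaining $s$, there is $G>0$ with $|\tau^\star(s')-\tau^\star(s)|\le G|s'-s|$ for $s'$ near $s$. Given $\tau$ near $\tau^\star(s)$, take

$$s'=s-\frac{\tau-\tau^\star(s)}{2G},\qquad\tau'=\tau^\star(s').$$

Then $\tau-\tau'$ has the sign of $\tau-\tau^\star(s)$ and at least half its size. By (7), $\max E(\cdot,s)-E(\tau,s)$ is at least a positive constant times $(\tau-\tau^\star(s))^2$. If $\tau^\star$ is constant near $s$, we can instead keep $|s-s'|$ fixed and obtain a linear bound.

The changes of variables are locally bi-Lipschitz, so these bounds transfer to $h$ near $x^\star$. By uniqueness and compactness, they extend to $[0,\bar x]$ with a smaller constant.

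*Step 4: special points.* The ratio $\tilde U(\omega)/\omega$ is constant up to the first breakpoint of $\tilde U$ and strictly decreasing after it. Let $\mathcal T$ be the finite set consisting of:

- the largest feasible $\tau$ and the logarithms of the breakpoints of $\tilde U$;
- the largest $\tau$ with $\Psi(\tau)=1$, if there is one;
- in the piecewise $C^2$ case, each $\tau$ past the first breakpoint for which $\sigma e^\tau/\tilde U(e^\tau)$ is an exceptional point of $F$.

For each $\tau\in\mathcal T$, the set $\{s:\tau^\star(s)=\tau\}$ is an interval. Discard its endpoints. Now if $\tau^\star(s)\in\mathcal T$, then $\tau^\star$ is locally constant and the type is sharp.

Otherwise, since $\Phi$ is increasing, $\tau^\star(s)$ lies past the first breakpoint and $\Psi(\tau^\star(s))<1$. So the type is quadratic. Moreover, $x^\star$ is interior, and

$$U(x)=\theta(1-x)\,\tilde U\!\left(\frac{x}{\theta(1-x)}\right)$$

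is affine near it. In the piecewise $C^2$ case, $h$ is $C^2$ near $x^\star$. Quadratic growth then gives $h''(x^\star)<0$, so the type is concave. ∎

### C.2 Nearly optimal plans

Fix $\theta$ for which the conclusion of Lemma 3 holds for all types. Constants below depend on the instance but not on $N$ or $K$.

Call an active type *saturated* if $\iota^\star=0<\bar p$. For such a type, some $x$ has $\psi(x)\rho x=h^\star$. Since $h(x)=\psi(x)\rho x+(1-\psi(x))\bar p$, this forces $x=x^\star$ and $\psi(x^\star)=1$. So a saturated type is sharp. Every other type satisfies $\iota^\star p=\bar p$.

The *deficit* of a plan is $D(\pi)=h^\star-\mathrm{rev}(\pi)$. For an active type, also define

$$X(P)=\max\{x:\psi(x)\ge P\},\qquad d(\pi)=\big(X(P)-|f|\big)+|X(P)-x^\star|.$$

By (6), $|f|\le X(P)$.

**Lemma 4.** *There are $\delta_0,m,H>0$ such that every plan with $D(\pi)\le\delta_0$ satisfies the following.*

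*(i) If $\iota^\star=1$, then $\iota(1-P)\ge m$.*

*(ii) If the type is active, then $P\ge m$, $\mathrm{rev}(\pi)\le h(X(P))$, and $D(\pi)\ge m\,d(\pi)^2$. If it is sharp, then $D(\pi)\ge m\,d(\pi)$.*

*(iii) If the type is active, then for each $x\in[0,\bar x]$ there is $f'\in\mathcal P$ with $|f'|=x$, $u\cdot f'=U(x)$, and*

$$\|f'-f\|_1\le H\big(X(P)-|f|+|X(P)-x|\big).$$

*Proof.* Part (i) follows, for small $\delta_0$, from $\iota(1-P)p\ge h^\star-\delta_0-\max_x\psi(x)\rho x$.

For (ii), write $X=X(P)$. By (6), $P(\rho|f|-\bar p)\ge h^\star-\bar p-\delta_0$, which is positive for small $\delta_0$. This bounds $P$ below and shows that $\rho X>\bar p$. Since $P\le\psi(X)$, (6) also gives

$$\mathrm{rev}(\pi)\le h(X)-P\rho(X-|f|).$$

The bounds on $D(\pi)$ follow from the growth of $h$, because both summands of $d(\pi)$ are at most one.

For (iii), we first show that $|u\cdot f-U(X)|=O(X-|f|)$. The upper bound holds because $u\cdot f\le U(|f|)$ and $U$ is Lipschitz. For the lower bound there are two cases.

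- If $X<\bar x$, continuity gives $U(X)=v(P)X$. Hence $u\cdot f\ge v(P)|f|\ge U(X)-u_{\max}(X-|f|)$.
- If $X=\bar x$, consider the piecewise linear function $x\mapsto\min\{u\cdot f':f'\in\mathcal P,\ |f'|=x\}$. It is Lipschitz and agrees with $U$ at $\bar x$, because only one flow has that click rate.

So $f$ violates the feasible system $\{f'\in\mathcal P,\ |f'|=x,\ u\cdot f'=U(x)\}$ by $O(X-|f|+|X-x|)$. By Hoffman (1952), the distance to the solution set of a feasible linear system is at most a constant times the violation, and the constant depends only on the coefficient matrix. This proves (iii). ∎

Call a flow *essential* if it is the ad flow of an active type or the subscription flow of a type with $\iota^\star=1$. The next lemma shows that, in a large market, renting an essential flow at a positive rate is no cheaper than buying it.

**Lemma 5.** *For all large $N$, there are plans $\pi_j$ with $D(\pi_j)\le\delta_0$ such that*

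$$R_N\le N\sum_j\lambda_j\,\mathrm{rev}(\pi_j)-\bar\eta\cdot z^\circ,$$

*where $z^\circ$ is the coordinatewise maximum of their essential flows, or zero if there are none.*

*Proof.* Extend the profit formula to profiles of plans, using $\mathrm{rev}$ and $\mathrm{use}$. It is continuous on a compact set. Let $(\pi_j)$ be a maximizer, whose value is at least $R_N$ by Lemma 2(i).

A profile of revenue-maximizing plans costs at most $|\eta|$. Hence $N\lambda_jD(\pi_j)\le|\eta|$, and $D(\pi_j)\le\delta_0$ for large $N$. By Lemma 4, every essential flow has coefficient at least $m$ in $\mathrm{use}(\pi_j)$. Renting family $\ell$ therefore costs at least $\gamma_\ell Nm(\min_j\lambda_j)z^\circ_\ell$. For large $N$, both contracts cost at least $\bar\eta_\ell z^\circ_\ell$. ∎

**Moving a plan to the label of Step 2.** Let $K$ be large enough that $\rho_j/K\le\delta_0$ for all $j$. Write $(\hat\iota,\hat P)$ for the label of $\hat\pi$ and $\hat D$ for its deficit. For an active type, let $\hat d=d(\hat\pi)$. Lemma 2(iii) gives $\hat D\le\rho/K$.

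We claim that $\hat\iota=\iota^\star$. If $\iota^\star=1$, this is Lemma 4(i). If $\bar p=0$, it follows from the tie-breaking rule. For a saturated type, the grid label $(0,1)$ earns $h^\star$, so $\hat\iota=0$ and $\hat D=\hat d=0$. For a passive type, tie-breaking also gives $\hat P=0$, and $\hat D=0$.

For a plan $\pi$ with $D(\pi)\le\delta_0$, define

$$T\pi=(\hat P,\iota^\star,f',\iota^\star g).$$

Here $f'=0$ for a passive type. For an active type, $f'$ comes from Lemma 4(iii) with $x=X(\hat P)$. By Lemma 4(i), $T\pi$ is a plan with the label of $\hat\pi$. Since $X(\hat P)$ is the largest click rate permitted by that label,

$$D(T\pi)\le\hat D,\qquad\text{and for active types}\quad\|f'-f\|_1\le H\big(d(\pi)+\hat d\big). \tag{8}$$

### C.3 Proof of part (b)

The loss is always $O(N)$. By enlarging $C$, we may therefore assume that $N$ and $K$ exceed fixed constants. Let $\eta_{\max}=\max_\ell\eta_\ell$.

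Apply $T$ to the plans of Lemma 5. The result is feasible in Step 2, and its peak flows are at most $z^\circ+\sum_{j\text{ active}}(f_j'-f_j)_+$. By Lemma 2(ii) and (8),

$$R_N-\hat R_N\le N\sum_j\lambda_j\hat D_j+\sum_{j\text{ active}}\Big[\eta_{\max}H\big(d(\pi_j)+\hat d_j\big)-N\lambda_jD(\pi_j)\Big].$$

The first sum is $O(N/K)$. Lemma 4(ii) gives $\hat d_j=O(K^{-1/2})$, and also

$$\eta_{\max}H\,d(\pi_j)-N\lambda_jD(\pi_j)\le\max_{d\ge0}\big(\eta_{\max}Hd-N\lambda_jmd^2\big)=O(1/N).$$

Since $2K^{-1/2}\le N/K+1/N$, the total is $O(N/K+1/N)$. ∎

### C.4 Proof of part (c)

Now each type is passive, sharp or concave. Take $N\ge N_0$ for a large constant $N_0$. As before, we may assume that $K$ exceeds a constant. We analyze the candidate that the algorithm's Step 3 produces for $M=1$.

**The program is nearly an upper bound.** Start from the plans of Lemma 5 and apply $T$ to the passive and saturated types. For every other type, replace $(\iota,g)$ by $(\iota^\star,\iota^\star g)$, which preserves revenue, and round $P$ down to the grid.

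Rounding loses $O(N/K)$. Only saturated types can raise the peak flows above $z^\circ$. Each of them gains $N\lambda D(\pi)$ in revenue and adds at most $\eta_{\max}HD(\pi)/m$ to the cost, which is no net loss for large $N$. Hence

$$\text{value of }\mathrm{LP}(1)\ \ge\ R_N-O(N/K). \tag{9}$$

**An exchange inequality.** Let $\pi$ be an atom of an optimal solution of $\mathrm{LP}(1)$. Let $\pi'$ be any grid plan of the same type, with flows $f',g'$. Replacing $\pi$ by $\pi'$ cannot improve the objective. Dividing by the probability of the atom gives

$$N\lambda\big(\mathrm{rev}(\pi')-\mathrm{rev}(\pi)\big)\le\eta_{\max}\big(|(f'-f)_+|+|(g'-g)_+|\big). \tag{10}$$

With $\pi'=\hat\pi$, this yields $D(\pi)=O(1/K+1/N)$. So Lemma 4 applies to every atom. In particular, $u\cdot\mathbb Eg\ge\iota^\star p$.

**Averaging the atoms.** We show that each type has a plan with flows $(\mathbb Ef,\mathbb Eg)$ and revenue at least $\mathbb E\,\mathrm{rev}-O(1/K)$.

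*Passive types.* The plan $(0,\iota^\star,\mathbb Ef,\mathbb Eg)$ earns $h^\star$.

*Sharp types.* Use $\pi'=T\pi$ in (10). By (8) and Lemma 4(ii),

$$N\lambda\big(D(\pi)-\hat D\big)\le\frac{\eta_{\max}H}m\big(D(\pi)+\hat D\big).$$

For large $N$, every atom therefore has $D(\pi)\le2\hat D$, and its click rate is within $2\hat D/m$ of $x^\star$.

Let $\pi^0$ be an atom with the smallest adoption target $P^0$. Then $(P^0,\iota^\star,\mathbb Ef,\mathbb Eg)$ is a plan. Its ad revenue is within $4\rho\hat D/m$ of that of $\pi^0$.

Its subscription revenue is no smaller than that of $\pi^0$. This is clear if $\iota^\star p=\bar p$. Otherwise the type is saturated, so $D(\pi^0)=0$, the click rate of $\pi^0$ is $x^\star$, and (6) forces $P^0=1$. In both cases the plan earns at least $h^\star-O(1/K)$.

*Concave types.* In (10), keep the label and $g$, and take $f'$ from Lemma 4(iii) with $x=X(P)$. This gives

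$$N\lambda P\rho\big(X(P)-|f|\big)\le\eta_{\max}H\big(X(P)-|f|\big).$$

Since $P\ge m$ and $\rho>0$, large $N$ forces $|f|=X(P)$. Lemma 4(iii) then gives $f'=f$, so $u\cdot f=U(|f|)$.

By Lemma 4(ii), for large $N$ and $K$ all the click rates lie in an interval around $x^\star$ on which $U$ is affine and $h$ is concave. With $x=\mathbb E|f|$, we get $u\cdot\mathbb Ef=U(x)$. Hence $(\psi(x),\iota^\star,\mathbb Ef,\mathbb Eg)$ is a plan, and it earns

$$h(x)\ge\mathbb E\,h(|f|)\ge\mathbb E\,\mathrm{rev}.$$

The candidate for $M=1$ uses the best plan with the mean flows for each type, and it costs at most $\bar\eta\cdot z$. Its profit is therefore at least the value of $\mathrm{LP}(1)$ minus $O(N/K)$. Together with (9), this proves part (c). ∎

## References

W. Amaldoss, J. Du and W. Shin. Media platforms' content provision strategies and sources of profits. *Marketing Science* 40(3):527–547, 2021.

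E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89:3–44, 1998.

J. Bolte, A. Daniilidis and A. S. Lewis. Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117, 2009.

X. Deng, H. Li and C. Liu. Cardinality-constrained randomized assortments with balanced market share. arXiv:2609.35802, 2026.

L. DeValve and S. Pekeč. Optimal price/advertising menus for two-sided media platforms. *Operations Research* 70(3):1629–1645, 2022.

I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34(5):1129–1146, 2005.

D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. *SIAM Journal on Optimization* 26(1):513–534, 2016.

O. El Housni and U. Hennebelle. A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389, 2026.

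W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1(4):349–355, 1981.

G. Gallego, R. Ratliff and S. Shebalov. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* 63(1):212–232, 2015.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4):263–265, 1952.

G. Iyengar, Y. Ma and J. Sethuraman. Assortment and procurement design in dual-mode content platforms. arXiv:2609.03285, 2026.

D. Minzer and K. Z. Zheng. Near optimal hardness of approximating $k$-CSP. arXiv:2510.23991, 2025.

P. Rusmevichientong, Z.-J. M. Shen and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research* 58(6):1666–1680, 2010.

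H. Topaloglu. Joint stocking and product offer decisions under the multinomial logit model. *Production and Operations Management* 22(5):1182–1199, 2013.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321, 1978.

E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters* 18(3):123–128, 1984.
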